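# ADMM for Strictly Convex Quadratic Programs: Adaptive Step-Sizes Give Polylogarithmic Dependence on the Condition Number in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—With its optimal constant step-size, the alternating direction method of multipliers (ADMM) needs on the order of $\sqrt\kappa\log(1/\epsilon)$ iterations in the worst case to minimize a quadratic of condition number $\kappa$ over a convex set. We show that feedback on the scalar step-size, with no other change to the iteration, makes the dependence on $\kappa$ polylogarithmic in every fixed dimension. More generally, let the Hessian have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and let $r<n$. We give a rule that needs $\sqrt{\lambda_{r+1}/\lambda_n}\,(2+r+\log\kappa)^{O(r+1)}\log(2/\epsilon)$ iterations. The bound is global and holds for every closed convex constraint set. No sequence of step-sizes fixed in advance can guarantee such a bound for its last iterate, even in two dimensions. For the condensed quadratic programs of model predictive control with a fixed linear plant, stable or not, the iteration count is polynomial in the horizon. The results assume exact arithmetic and the exponents are large.

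## I. INTRODUCTION

The Alternating Direction Method of Multipliers (ADMM) [1], [2] is a standard method for convex quadratic programs (QPs). It converges for every constant step-size $\beta>0$, but its speed depends strongly on the value chosen.

Ghadimi et al. [3] found the best constant step-size for QPs whose constraint matrix has full row rank. Raghunathan and Di Cairano [4] removed the rank condition by projecting onto the whole feasible set. They obtained $\beta^*=\sqrt{\lambda_1\lambda_n}$ and the convergence factor $\sqrt\kappa/(1+\sqrt\kappa)$, where $\kappa=\lambda_1/\lambda_n$. For constant step-sizes this dependence on $\kappa$ is tight [5], [6].

Solvers usually adapt $\beta$ during the run [7], [8], [9]. The convergence proofs for these rules make the changes of $\beta$ summable. We know of no global bound for a scalar rule that improves on $\sqrt\kappa$ for general constraint sets. Faster convergence has been sought through one penalty per constraint [10], [11] and through Krylov acceleration [12], both of which alter the iteration. Cycles of scalar parameters do achieve a logarithmic dependence on $\kappa$ for two commuting linear operators [13]. A projection is in general neither linear nor commuting with the Hessian.

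The question matters in Model Predictive Control (MPC), the application that motivated [4]. For an unstable plant, the Hessian of the condensed QP can have a few eigenvalues that grow exponentially with the horizon. Prestabilization removes them [14], but it also changes the set onto which one must project.

In this paper we ask what the choice of step-sizes alone can achieve, and we prove the following.

- For the iteration of [4], an adaptive rule replaces $\sqrt\kappa$ by $\sqrt{\lambda_{r+1}/\lambda_n}$ at the price of a factor $(2+r+\log\kappa)^{O(r+1)}$ (Theorem 2). The rule uses no eigenvectors and no extra projections, and it never rejects an iterate.
- For the iteration of [3], whose projection is a simple clipping, the same rule applies to a constraint matrix of any rank. For a fixed number of constraints, the count is polylogarithmic in the accuracy and in a given bound on the initial error (Theorem 3).
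- Step-sizes fixed in advance cannot improve on $\sqrt\kappa$ for the last iterate. Moreover, no rule can avoid some dependence on $r$ (Theorem 4).

The closest ideas come from gradient descent. Kelner et al. [15] interleave long and short steps recursively, for sums of non-interacting functions at separated scales. Davis, Drusvyatskiy and Jiang [16] alternate short steps with a long adaptive step near a minimizer of quartic growth. Predetermined schedules are studied in [17], [18]. We borrow the idea of repairing a long step by shorter ones. Here, however, the scales and their directions depend on an unknown constraint set and change during the run. We bound the depth of the recursion by an angle argument in the spirit of [19]. Cutting-plane methods have much better bounds in fixed dimension [20], but they place their iterates freely, whereas a step-size rule controls one number per iteration.

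Section II gives the iteration and the rule, and Section III proves the upper bounds. Section IV derives the lower bounds from a QP in two variables. Section V treats MPC, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\|v\|_S^2=v^TSv$. For a closed convex set $\mathcal Y$, $\mathbb P_{\mathcal Y}$ is the projection and $N_{\mathcal Y}(w)$ is the normal cone at $w$. A superscript $+$ marks an updated quantity, and $\Delta w=w^+-w$. Constants in $O(\cdot)$ are absolute, except in Section V.

## II. ADMM ALGORITHM WITH VARYING STEP-SIZE

Consider the QP
$$\min_y\ \tfrac12y^TQy+q^Ty\quad\text{s.t. } Ay\in\mathcal Y,\tag{1}$$
where $Q\succ0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, the matrix $A\in\mathbb R^{m\times n}$ is nonzero, and $\mathcal Y$ is nonempty, closed and convex.

*Assumption 1:* There are $y^*$ and $\nu^*\in N_{\mathcal Y}(Ay^*)$ with $Qy^*+q+A^T\nu^*=0$.

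This holds if $A=I$. It also holds if $\mathcal Y$ is a polyhedron and (1) is feasible. One ADMM iteration with step-size $\beta>0$ is
$$\begin{aligned}
y^+&=(Q+\beta A^TA)^{-1}\big(A^T(\beta w-\nu)-q\big),\\
w^+&=\mathbb P_{\mathcal Y}(Ay^++\nu/\beta),\\
\nu^+&=\nu+\beta(Ay^+-w^+).
\end{aligned}\tag{2}$$
The choice $A=I$ gives the method of [4], whose multiplier is $-\nu$. The choice $\mathcal Y=\{w:w\le b\}$ gives the method of [3].

A *state* is a pair $(w,\nu)$ with $w\in\mathcal Y$ and $\nu\in N_{\mathcal Y}(w)$. Every iteration produces a state, and we start from one, for example $w\in\mathcal Y$ and $\nu=0$. Let $h$ be the support function of $\mathcal Y$, and put
$$\phi(\nu)=\tfrac12\|A^T\nu+q\|^2_{Q^{-1}},\qquad D=h+\phi,\qquad S=\nabla^2\phi=AQ^{-1}A^T .$$
The multiplier $\nu^*$ minimizes $D$.

*Lemma 1:* At a state, $w\in\partial h(\nu)$ and $e:=w+\nabla\phi(\nu)\in\partial D(\nu)$. Iteration (2) satisfies
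$$\Delta\nu+\beta\Delta w=-\beta p_\beta,\qquad p_\beta:=(I+\beta S)^{-1}e.\tag{3}$$

*Proof:* The first claim restates $\nu\in N_{\mathcal Y}(w)$. Put $p=w-Ay^+$. The first line of (2) reads $Qy^++q=A^T(\beta p-\nu)$. Multiplying by $AQ^{-1}$ gives $p=e-\beta Sp$, so $p=p_\beta$. The last line of (2) is then (3). ■

### A. The Step-Size Rule

Let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of $S$. Choose $0\le r<m$ with $\mu_{r+1}>0$, and define
$$\bar\kappa=\frac{\mu_m}{\mu_{r+1}},\qquad \Lambda=\frac1{\mu_{r+1}},\qquad \bar\beta=\frac1{\sqrt{\mu_{r+1}\mu_m}} .$$
Then $\bar\beta\le\Lambda$ and $\bar\beta^2S\preceq\Lambda I$. An iteration with step-size $\bar\beta$ is a *base iteration*. Let
$$W=\lceil128\sqrt{\bar\kappa}\rceil,\qquad J=\lceil\log_2W\rceil,\qquad \tau=(1+JW)\bar\beta,$$
so that $\tau\ge W\bar\beta\ge128\Lambda$. The *position* of a state is $x=\nu/\tau$, and its *residual* is $s=\|p_{\bar\beta}\|$.

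A *move of length* $t\ge1$ is one iteration with step-size $\bar\beta+(t-1)\tau$, followed by $JW$ base iterations. Its step-sizes sum to $t\tau$.

The rule has an integer parameter $L\ge L_0(1+r+\log\bar\kappa)$, where $L_0$ is a sufficiently large absolute constant. Numerical inequalities below use the size of $L_0$ without comment. Put
$$M=L^{40},\qquad\delta=L^{-16}.$$

**Procedure HALVE.** Let $x_0$ and $s_0>0$ be the position and residual when the call begins. The *clock* $T$ of the call is the total length of all moves made since then, including those of nested calls. A *round of length $t$* has three steps.

1. Make a move of length $t$.
2. While the current residual exceeds $L^2s_0$, call HALVE.
3. If the current residual is at most $s_0/2$, return.

The call performs rounds in two phases.

- *Expansion.* While $T\le M$ or $\|x-x_0\|>s_0T/200$, perform a round of length $\max\{1,T/M\}$.
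- *Contraction.* Let $T_1$ be the clock at the end of the expansion, and let $i_0=\lceil\log_2(T_1/L^{27})\rceil$. For $i=i_0,\dots,1,0$, perform a *stage* of $L^{14}$ rounds of length $2^i$.

The rule calls HALVE until the residual is small enough, and uses base iterations from then on. Thus the step-size grows while the multiplier keeps travelling, and shrinks once the multiplier has slowed down. A nested call repairs any move that inflates the residual.

## III. CONVERGENCE OF THE ALGORITHM

We first reduce ADMM to three properties of a move. From these properties we then bound the number of rounds in a call and the depth of the recursion.

### A. Properties of a Move

*Lemma 2:* (i) At every state and for every $u$,
$$D(u)\ge D(\nu)-s\|u-\nu\|-\Lambda s^2+\tfrac14\|u-\nu\|_S^2.\tag{4}$$

(ii) Base iterations do not increase $s$. Suppose consecutive base iterations, with step-sizes summing to $\theta\ge128\Lambda$, lead from $(\nu,s)$ to $(\nu',s')$ with $s'\ge s/2$. Then
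$$D(\nu')\le D(\nu)-\theta s^2/16,\qquad\|\nu'-\nu\|\ge\theta s/20 .$$

*Proof:* Write $p=p_{\bar\beta}$ and $d=u-\nu$. We have $D(u)\ge D(\nu)+e^Td+\frac12\|d\|_S^2$ and $e=p+\bar\beta Sp$. Since $\bar\beta p^TSd\ge-\Lambda s^2-\frac14\|d\|_S^2$, part (i) follows.

For (ii), consider one base iteration and put $a=-\Delta w$ and $b=-\Delta\nu/\bar\beta$. Then $a+b=p$ by (3), and $a^Tb\ge0$ because $\partial h$ is monotone. Work in an eigenbasis of $S$, with $\gamma_i=\bar\beta\mu_i$ and $\eta_i=\gamma_i/(1+\gamma_i)$. From $e^+=e-a-\bar\beta Sb$ we get
$$e_i^+=\gamma_ia_i+b_i,\qquad p_i^+=\eta_ia_i+(1-\eta_i)b_i .$$
Convexity of the square gives
$$s^2-(s^+)^2\ge\sum_i\big[(1-\eta_i)a_i^2+\eta_ib_i^2\big]\ge0.\tag{5}$$

We use the function $\Phi=D(\nu)-\frac{\bar\beta}2\sum_i(1+\gamma_i)p_i^2$, a form of the envelope of [21]. Since $\bar\beta(1+\gamma_i)\le2\Lambda$, we have $0\le D(\nu)-\Phi\le\Lambda s^2$. Also,
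$$D(\nu^+)-D(\nu)\le(e^+)^T\Delta\nu-\tfrac12\|\Delta\nu\|_S^2=\bar\beta\sum_i\Big[\tfrac{\gamma_i}2(a_i^2-p_i^2)-b_i^2\Big],$$
and $(1+\gamma_i)(p_i^+)^2=\gamma_ia_i^2+b_i^2-\eta_i(a_i-b_i)^2$. Therefore
$$\begin{aligned}
\Phi^+-\Phi&\le\tfrac{\bar\beta}2\sum_i\big[p_i^2-3b_i^2+\eta_i(a_i-b_i)^2\big]\\
&\le\tfrac{\bar\beta}2\sum_i\big[-p_i^2+8a_i^2+2\eta_ib_i^2\big]\\
&\le-\tfrac{\bar\beta}2s^2+8\Lambda\big(s^2-(s^+)^2\big).
\end{aligned}$$
The second line uses $2p_i^2\le6a_i^2+3b_i^2$. The third uses (5) and $\bar\beta\le2\Lambda(1-\eta_i)$.

Summing over the iterations gives $D(\nu')\le D(\nu)-\frac\theta2(s')^2+8\Lambda s^2$, which implies the stated decrease. The bound on $\|\nu'-\nu\|$ then follows from (4). ■

Define $F(x)=D(\tau x)/\tau$, which is minimized at $x^*=\nu^*/\tau$. Let $\Pi$ be the orthogonal projector onto the eigenvectors for $\mu_{r+1},\dots,\mu_m$. Its kernel has dimension $r$.

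*Lemma 3:* For every state and every $u$, the following hold.

- **(P1)** $F(u)\ge F(x)-s\|u-x\|-s^2+\|\Pi(u-x)\|^2$.
- **(P2)** A move of length $t$ satisfies $s^+\le Lts$ and
$$\|x^+-u\|^2\le\|x-u\|^2-2t\big(F(x)-F(u)\big)+9t^2s^2 .$$
- **(P3)** A move of length 1 satisfies $s^+\le s$. If $s^+\ge s/2$, then $F(x^+)\le F(x)-s^2/16$.

*Proof:* (P1) and (P3) follow from Lemma 2, since $\tau\ge128\Lambda$. For (P2) we adapt the standard ADMM estimate [2], [22].

Let the move start at $(w_0,\nu_0)$, where $p_{\bar\beta}=\hat p$. Put $\hat z=w_0-\hat p$, so that $\nabla\phi(\nu_0-\bar\beta\hat p)=-\hat z$. The tangent plane of $\phi$ at that point gives
$$\phi(\zeta)\ge\phi(\nu_0)-\tfrac\Lambda2s^2-\hat z^T(\zeta-\nu_0)\quad\text{for all }\zeta.\tag{6}$$

Consider any iteration of the move, with step-size $\beta$. By (3), the point $\zeta=\nu-\beta p_\beta=\nu^++\beta\Delta w$ has $\nabla\phi(\zeta)=-z$, where $z=w-p_\beta=w^++\Delta\nu/\beta$. By convexity,
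$$D(u)\ge h(\nu^+)+\phi(\zeta)+\tfrac1\beta\Delta\nu^T(\nu^+-u)+\beta z^T\Delta w .$$
Insert (6) and $h(\nu^+)\ge h(\nu_0)+w_0^T(\nu^+-\nu_0)$. Let $\Omega$ be the largest value of $\|\nu-\nu_0\|$ during the move. Multiplying by $2\beta$ and expanding the inner products yields
$$\begin{aligned}
&\|\nu^+-u\|^2+\beta^2\|w^+-\hat z\|^2+\beta^2\|p_\beta\|^2\\
&\quad\le\|\nu-u\|^2+\beta^2\|w-\hat z\|^2+2\beta\big(D(u)-D(\nu_0)+s\Omega+\tfrac\Lambda2s^2\big).
\end{aligned}\tag{7}$$

The step-sizes of the move are nonincreasing and sum to $\theta=t\tau\ge\Lambda$. Hence (7) telescopes, starting from $\|w_0-\hat z\|=s$. Partial sums with $u=\nu_0$ give $\Omega^2\le2\theta^2s^2+2\theta s\Omega$, so $\Omega\le3\theta s$. The error terms in the full sum then total at most $8\theta^2s^2$. Rescaling by $\tau$ proves the inequality in (P2).

The same sum with $u=\nu_0$ shows that the residual after the first iteration is at most $3\theta s/\bar\beta$. Split the remaining iterations into $J$ groups of $W$. If every group halves the residual, then $s^+\le3\theta s/(W\bar\beta)$. Otherwise Lemma 2(ii) applies to some group and gives $W\bar\beta s^+/20\le2\Omega$. In both cases $s^+\le120(J+1)ts\le Lts$. ■

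Up to and including Theorem 1, we use only (P1)–(P3), the bound $L\ge L_0(1+r)$, and the fact that $F$ is closed and convex with a minimizer $x^*$.

### B. Comparison with Proximal Sequences

The *slope* of a point is the least norm of a subgradient of $F$ there. A *shadow* is a point $u$ that is replaced by
$$u^+=\arg\min_z\Big\{F(z)+\tfrac1{2t}\|z-u\|^2\Big\}$$
whenever the algorithm makes a move of length $t$. Shadows occur only in the analysis, and one may be started anywhere between two moves. Define
$$G_\sigma(x)=\sup_z\{F(x)-F(z)-\sigma\|x-z\|\}\ge0 .$$
Parts (i) and (ii) of the next lemma are standard facts about proximal steps [23]. Part (iii) is a version of [24].

*Lemma 4:*

(i) The slope of a shadow does not increase, nor does the distance between two shadows. A shadow of slope at most $\sigma$ travels at most $\sigma t$ in a move of length $t$.

(ii) Suppose moves of total length $T$ take a shadow from $u$ to $u'$. Then $F(u')\le F(u)-\|u-u'\|^2/T$, and $u'$ has slope at most $\|u-u'\|/T$.

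(iii) For $\gamma>0$, some $u$ with $\|u-x\|\le G_\sigma(x)/\gamma$ and $F(u)\le F(x)$ has slope at most $\sigma+\gamma$.

(iv) If a shadow has slope at most $\sigma$, a move of length $t$ satisfies
$$\|x^+-u^+\|^2\le\|x-u\|^2-2tG_\sigma(x)+9t^2s^2 .$$

*Proof:* Write the shadow as $u_k=u_{k-1}-t_kg_k$, with $g_k\in\partial F(u_k)$. Monotonicity of $\partial F$ shows that $\|g_k\|$ is at most the slope of $u_{k-1}$, and that the update is nonexpansive. This gives (i).

Next, $F(u_{k-1})-F(u_k)\ge t_k\|g_k\|^2$. The Cauchy–Schwarz inequality gives the first claim of (ii). If $u'=u_K$, then $g_k^T(u_k-u')\ge F(u_k)-F(u')\ge\|g_K\|^2\sum_{l>k}t_l$. Hence
$$\|u-u'\|^2=\sum_k\big[t_k^2\|g_k\|^2+2t_kg_k^T(u_k-u')\big]\ge T^2\|g_K\|^2 .$$

For (iii), take a minimizer of $F+(\sigma+\gamma)\|\cdot-x\|$.

For (iv), write $u^+=u-tg$ and apply (P2) at $u^+$. This gives the claim with $B=F(x)-F(u^+)-g^T(x-u^+)$ in place of $G_\sigma(x)$. Since $F(z)\ge F(x)-B+g^T(z-x)$ for all $z$, and $\|g\|\le\sigma$, we have $B\ge G_\sigma(x)$. ■

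*Lemma 5:* Consider $j$ consecutive moves of length 1, through positions $x_0,\dots,x_j$ with residuals $s_0,\dots,s_j$. Suppose $s_i\ge1/2$ and $s_{i+1}\ge s_i/2$ for $i<j$. If $\sigma\le1/192$, then $2\sum_{i<j}G_\sigma(x_i)\ge j^2/128$.

*Proof:* (P2) with $u=x_i$ gives $\|x_{i+1}-x_i\|\le3s_i$. By (P3),
$$F(x_i)-F(x_{i+1})-\sigma\|x_i-x_{i+1}\|\ge s_i(s_i/16-3\sigma)\ge1/128 .$$
Thus $G_\sigma(x_i)\ge(j-i)/128$. ■

### C. Analysis of One Call

A call is *admissible* if $\|x_0-x^*\|\le2^{L/2}s_0$. Dividing positions and residuals by $s_0$, and values of $F$ by $s_0^2$, preserves the rule and (P1)–(P3). We may therefore study a call with $s_0=1$.

By (P1), $G_1(x_0)\le1$. Lemma 4(iii) gives a point $\bar u_0$ of slope at most 2, with $\|\bar u_0-x_0\|\le1$ and $F(\bar u_0)\le F(x_0)$. The shadow $\bar u$ started there is the *own shadow* of the call.

A *checkpoint* of the call is a time between moves at which none of its nested calls is running. This includes the instant at which a nested call is issued.

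The first $M$ rounds have length 1, and by (P3) they issue no nested calls. The call becomes *long* when it begins a further round. For a long call, $T_*\ge M$ denotes the clock at the start of its latest expansion round. Put $c=250^{-2}$.

The main point of the next lemma is part (iv). However long a call runs, the error that it passes to its parent depends only on its initial residual.

*Lemma 6:* An admissible call with $s_0=1$ has the following properties.

(i) Let a round of length $t$ start at $x$, and let a shadow have slope at most $\sigma\le2$. From the start of the round to any later checkpoint in it, the squared distance to the shadow changes by at most $L^7t^2-2tG_\sigma(x)$.

(ii) Once the call is long, the following hold at every checkpoint.

- (a) The rounds begun so far satisfy $L^7\sum t^2\le2\delta^2T_*^2$, and $\|x-\bar u\|\le2\delta T_*$ at all checkpoints so far.
- (b) No round has advanced the clock by more than $\delta T_*$, and $T\le2T_*$.
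- (c) $T_*\le600(\|x_0-u\|+1)$ for every $u$ of slope at most $2/L^2$.
- (d) $F(\bar u)\le F(x_0)-cT_*$ and $\|\bar u-x_0\|\le5T_*$.

(iii) The call has at most $2L^{41}$ rounds and at most $L$ stages. Each round issues at most $L$ nested calls, and all of them are admissible.

(iv) Let a shadow of slope at most $2/L^2$ start at distance $d$ from $x_0$. If the call returns, the final squared distance is at most $d^2+3000$, and the final clock is at most $3000(d+1)$.

*Proof:* We argue by induction along the run. At each checkpoint we may use (iv) for the nested calls that have returned, since they were admissible when issued.

*Part (i).* The move starts with residual at most $L^2$ and ends with residual at most $L^3t$. Each nested call at least halves the residual. The initial residuals $s'$ of the nested calls therefore lie in $(L^2,L^3t]$ and satisfy
$$\sum(s')^2\le\tfrac43L^6t^2,\qquad\sum1/s'\le2/L^2 .$$
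There are at most $1+\log_2(Lt)\le Lt$ such calls.

Since $\sigma\le2s'/L^2$, part (iv), rescaled, applies to each of them. With Lemma 4(iv), the squared distance changes by at most $-2tG_\sigma(x)+9L^4t^2+4000L^6t^2$. This proves (i).

Part (iv) also shows that the round advances the clock by at most
$$t+3000\,(2\bar d/L^2+Lt),\tag{8}$$
where $\bar d$ bounds $\|x-\bar u\|$ at its checkpoints.

*Part (ii), during the expansion.* The lengths of the rounds are at most $T_*/M$ and sum to at most $2T_*$. Hence $L^7\sum t^2\le2L^7T_*^2/M\le\delta^2T_*^2$. Now (a) follows from (i), and (b) follows from (8).

At clock $T_*$ we have $\|x-x_0\|>T_*/200$. For $T_*>M$ this is the loop condition. For $T_*=M$, (P3) gives $F(x)\le F(x_0)-M/64$, and (P1) gives $\|x-x_0\|\ge M/64-1$. By (a), it follows that
$$\|\bar u-\bar u_0\|\ge T_*/250\quad\text{at clock }T_* .\tag{9}$$

Compare $\bar u$ with a shadow started at the same time from a point $u$ of slope at most $2/L^2$. Lemma 4(i) gives $T_*/250\le2\|\bar u_0-u\|+2T_*/L^2$, which implies (c).

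Lemma 4(ii) and (9) give the first inequality in (d). It persists because $F(\bar u)$ never increases. The second follows from $\|\bar u-x_0\|\le1+2T$.

Taking $u=x^*$ in (c) gives
$$T_*\le1200\cdot2^{L/2}.\tag{10}$$

*Part (ii), during the contraction.* Here $T_*$ is fixed and $T_1\le(1+\delta)T_*$, so $2^{i_0}\le3T_*/L^{27}$. By (10) there are at most $L$ stages. They add at most $\frac43L^{21}4^{i_0}\le\delta^2T_*^2$ to $L^7\sum t^2$, so (a) persists. By (8), each of their at most $L^{15}$ rounds advances the clock by at most $\delta T_*$. Thus (b) and (d) persist, and (c) is unchanged.

*Part (iii).* After clock $M$, every $M$ expansion rounds at least double the clock. With (10), this bounds the number of rounds. A round issues at most $1+\log_2(LT_*)\le L$ nested calls. When one is issued, (a), (d) and (10) give
$$\|x-x^*\|\le2^{L/2}+6T_*\le L^22^{L/2},$$
while the residual exceeds $L^2$. The nested call is therefore admissible.

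*Part (iv).* Suppose first that the call returns after $j+1\le M$ rounds. Lemma 5 applies to the first $j$ moves. By Lemma 4(iv), the final squared distance is at most
$$d^2-j^2/128+9(j+1).$$
This quantity is nonnegative and at most $d^2+3000$. Both claims follow.

Now suppose that the call is long. The bound on the clock follows from (b) and (c). Consider the rounds that start at a clock in $[cT_*/16,\,cT_*/8]$. By (b) there are at least $c/(20\delta)$ of them, and each has length at least $cT_*/(16M)$. At the start of each,
$$\|x-x_0\|\le2\delta T_*+2T+1\le cT_*/3,$$
so $F(x)\ge F(x_0)-cT_*/3-1$ by (P1). Comparing $x$ with the final own shadow and using (d), we obtain
$$G_{2/L^2}(x)\ge\tfrac23cT_*-1-12T_*/L^2\ge cT_*/2 .$$
Summing (i) over all rounds, the squared distance changes by at most
$$2L^{-32}T_*^2-\frac{c^3}{320}L^{-24}T_*^2\le0 .\qquad■$$

*Lemma 7:* An admissible call cannot complete its last stage without returning.

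*Proof:* Let $s_0=1$. At the end of the expansion, $\|x-x_0\|\le T_1/200$. By Lemma 6(ii)(a) and Lemma 4(ii), the own shadow then has slope at most $1/200+3\delta$. It lies within $2\delta T_1\le2L^{11}2^{i_0}$ of $x$.

Suppose that a stage with round length $t$ starts within $d=2L^{11}t$ of a point of slope at most $\sigma\le1/192$. Start a shadow at that point. The error terms of Lemma 6(i) in this stage total $L^{21}t^2\le d^2/16$. Hence, summing over the starting positions of its rounds,
$$2t\sum G_\sigma(x)\le2d^2.\tag{11}$$

Some round therefore starts with $G_\sigma(x)\le d^2/(L^{14}t)=2d/L^3$. By Lemma 4(iii), a point of slope at most $\sigma+L^{-2}$ lies within $2d/L\le d/4$ of that position. Start a new shadow there. By Lemma 6(i), it is within $d/2$ of the position at the end of the stage.

The supposition thus passes from each stage to the next, with $\sigma$ increased by $L^{-2}$. There are at most $L$ stages, so $\sigma\le1/200+3\delta+1/L\le1/192$ throughout.

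In the last stage $t=1$, and the right side of (11) is $8L^{22}$. If the call does not return, the residuals in this stage are nonincreasing and lie in $(1/2,L^2]$. At most $\log_2(2L^2)$ of the moves halve the residual, so Lemma 5 applies to some $L^{13}$ consecutive moves. The left side of (11) is then at least $L^{26}/128$, a contradiction. ■

### D. Depth of the Recursion

Each unfinished call has travelled in a direction close to $\ker\Pi$. The calls nested in it cannot travel appreciably farther in that direction. This limits how many calls can be running at once.

*Lemma 8:* During an admissible call, at most $4r+1$ calls are running at any time.

*Proof:* Suppose calls $1,\dots,k+1$ are running, each issued by the previous one. Let call $i$ start at position $a_i$ with residual $s_i$, so that $s_{i+1}>L^2s_i$. Calls $1,\dots,k$ are long.

For $i\le k$, consider the moment at which call $i$ issued call $i+1$. Let $z_i$ be the own shadow of call $i$ at that moment, and let $\ell_i$ be $s_i$ times its value of $T_*$. Put $b_i=a_{i+1}-a_i$. Lemma 6(ii), rescaled, gives $s_i\le\ell_i/M$ and
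$$\|a_{i+1}-z_i\|\le2\delta\ell_i,\qquad\|z_i-a_i\|\le5\ell_i,\qquad F(z_i)\le F(a_i)-cs_i\ell_i .$$
By (P1), $\|\Pi(z_i-a_i)\|^2+cs_i\ell_i\le s_i\|z_i-a_i\|+s_i^2$. Therefore
$$c\ell_i/2\le\|b_i\|\le6\ell_i,\qquad\|\Pi b_i\|\le3\delta\ell_i.\tag{12}$$
If $r=0$, this forces $k=0$. Assume $r\ge1$.

For $i<k$, the point $z_i$ has slope at most $2s_i\le2s_{i+1}/L^2$. Lemma 6(ii)(c), applied to call $i+1$, gives $\ell_{i+1}\le600(2\delta\ell_i+\ell_{i+1}/M)$. Hence
$$\ell_{i+1}=O(\delta\ell_i).\tag{13}$$

Fix $i<j\le k$. Let $u$ be the starting point of the own shadow of call $i$. Then $\|u-a_i\|\le s_i$, and $u$ has slope at most $2s_j/L^2$. Start a new shadow at $u$ when call $j$ begins. Until call $j+1$ is issued, this shadow travels at most $4\ell_j/L^2$. By Lemma 6, its squared distance to the position grows by at most $2\delta^2\ell_j^2$. Hence
$$\|a_{j+1}-u\|\le\|a_j-u\|+5\ell_j/L^2 .$$

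Put $v=a_j-u$. By (12) and (13), $\|v-b_i\|=O(\delta\|b_i\|)$. Since $\|v+b_j\|\ge\|v\|+v^Tb_j/\|v\|$, we conclude that
$$b_i^Tb_j\le O(L^{-2})\,\|b_i\|\,\|b_j\| .$$

Project the vectors $b_i$ onto $\ker\Pi$ and normalize them. By (12), this gives $k$ unit vectors in dimension $r$. Their pairwise inner products are at most $O(L^{-2})$, and hence at most $\alpha=1/(2r)$.

We finish with the polynomial bound for spherical codes [25]. Let $H$ be the Gram matrix of these vectors. Then $(H_{ij}+1)(H_{ij}-\alpha)$ is nonpositive for $i\ne j$, and at most 2 for $i=j$. Since $H\succeq0$ has rank at most $r$ and trace $k$, we have $\sum H_{ij}\ge0$ and $\sum H_{ij}^2\ge k^2/r$. Summing over $i,j$ gives $k^2/r-\alpha k^2\le2k$, so $k\le4r$. ■

### E. Iteration Bounds

*Theorem 1:* Under (P1)–(P3), an admissible call returns after at most $L^{172r+43}$ moves, with the residual at least halved.

*Proof:* By Lemmas 6(iii) and 8, the calls form a tree of depth at most $4r$. Each call has at most $2L^{42}$ children and makes at most $2L^{41}$ moves of its own. The run is therefore finite, and by Lemma 7 each call ends by returning. The number of moves is at most $4L^{41}(2L^{42})^{4r}\le L^{172r+43}$. ■

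For $A=I$, we measure accuracy by $\rho=Qw+q+\nu$. Every other optimality condition holds exactly at a state, and strong monotonicity gives $\|w-y^*\|\le\|\rho\|/\lambda_n$.

*Theorem 2:* Let $A=I$, let $\mathcal Y$ be any nonempty closed convex set, and let $0\le r<n$ and $0<\epsilon<1$. Take $L=\lceil L_0(1+r+\log\kappa)\rceil$. From every initial state, the rule gives $\|\rho^k\|\le\epsilon\|\rho^0\|$ for all
$$k\ \ge\ \sqrt{\lambda_{r+1}/\lambda_n}\;L^{172r+46}\log_2(2/\epsilon).$$
A mirrored rule achieves the same bound with $\lambda_1/\lambda_{n-r}$ in place of $\lambda_{r+1}/\lambda_n$. In particular, for fixed $n$, the choice $r=n-1$ gives a bound that is polylogarithmic in $\kappa$.

*Proof:* Here $\mu_i=1/\lambda_i$ and $\bar\kappa=\lambda_{r+1}/\lambda_n$. Inequality (4) with $u=\nu^*$ gives $\|\nu-\nu^*\|\le8s/\mu_1$. Thus $\|x-x^*\|\le\kappa s$ at every state, and every call is admissible.

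Since $\rho=(Q+\bar\beta I)p_{\bar\beta}$, it suffices to reduce $s$ by the factor $\epsilon/\kappa$. This takes at most $L\log_2(2/\epsilon)$ outermost calls, and later base iterations do not increase $s$. A move has $1+JW\le L^2\sqrt{\bar\kappa}$ iterations. Theorem 1 now gives the first claim.

For the second, note that Lemmas 2 and 3 use only (3), the relation $w\in\partial h(\nu)$, and the facts that $h$ is convex and $\phi$ is a convex quadratic. For $A=I$, relation (3) can be written as
$$\Delta w+\beta^{-1}\Delta\nu=-\beta^{-1}(I+\beta^{-1}Q)^{-1}\rho .$$
This is (3) again, with $w$ and $\nu$ exchanged, $\beta$ inverted, $h$ the indicator of $\mathcal Y$, and $\phi$ the objective of (1). The same proof applies with $S=Q$. ■

For $r=0$ we have $\Pi=I$, and (P1) with Lemma 6(ii)(d) shows that no call becomes long. The rule then reduces to the constant step-size $\beta^*$ of [4].

The conclusion of [4] points out that projection onto the whole feasible set may be costly. The next result covers the splitting of [3], where the projection is simple, without a rank condition. At a state, the point $y(\nu)=-Q^{-1}(A^T\nu+q)$ satisfies stationarity, and $e=w-Ay(\nu)$ is the only remaining violation of the optimality conditions.

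*Theorem 3:* Suppose Assumption 1 holds and $\mu_{r+1}>0$. Let $R\ge\|\nu^0-\nu^*\|$ be given, and let $0<\epsilon\le\|e^0\|$. Put
$$\Theta=\bar\kappa\,(\mu_mR+\|e^0\|)/\epsilon,\qquad L=\lceil L_0(1+r+\log\Theta)\rceil .$$
Then the rule reaches $\|e\|\le\epsilon$ within $\sqrt{\bar\kappa}\,L^{172r+46}$ iterations. The choice $r=m-1$ is always allowed and gives $\bar\kappa=1$.

*Proof:* We have $s\le\|e\|\le2\sqrt{\bar\kappa}\,s$. The initial residuals of the outermost calls decrease geometrically. Lemma 6(iv), applied to the stationary shadow $x^*$, therefore gives $\|x-x^*\|\le\mu_mR+64\|e^0\|$ after any number of admissible outermost calls.

If $\|e\|>\epsilon$ at that point, then $\|x-x^*\|\le128\Theta s$, so the next call is admissible. At most $L$ outermost calls are needed, and Theorem 1 applies to each. ■

Theorem 1 also applies to gradient descent without momentum.

*Corollary 1:* Let $f$ be smooth and strongly convex on $\mathbb R^n$, with known constants and condition number $\kappa$. Gradient descent with adaptively chosen positive step-sizes reduces $\|\nabla f\|$ by the factor $\epsilon$ in $(2+n+\log\kappa)^{O(n)}\log(2/\epsilon)$ steps.

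*Proof:* Scale $f$ to a function $F$ with 1-Lipschitz gradient. Let $s=\|\nabla F(x)\|$, and let a move be $x^+=x-t\nabla F(x)$. Then (P1)–(P3) hold with $\Pi=0$ and $r=n$, and $\|x-x^*\|\le\kappa s$. Apply Theorem 1 with $L=\lceil L_0(1+n+\log\kappa)\rceil$. ■

## IV. SIMPLE QP

A QP with two variables and one constraint shows what is lost without feedback. The proof uses the classical Chebyshev argument [20].

*Theorem 4:* Let $A=I$, $\kappa>1$ and $w^0=\nu^0=0$. Fix $k$, and put $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

(i) For every $Q$ and every sequence of $k$ positive step-sizes, there are $q$ and a hyperplane $\mathcal Y\ni0$ such that $\|\rho^k\|>\omega^{k+1}\|\rho^0\|$.

(ii) Suppose $\lambda_1$ and $\lambda_n$ both have multiplicity at least $k+2$. Then one vector $q$ and one subspace $\mathcal Y$ give this inequality for all sequences of positive step-sizes at once.

*Proof:* Work in a plane spanned by eigenvectors for $\lambda_1$ and $\lambda_n$. For $\xi\in[\lambda_n,\lambda_1]$, take a unit vector $a$ in this plane with $a^TQa=\xi$. Put $b=Qa-\xi a$, which is orthogonal to $a$. Then
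$$Qa=\xi a+b,\qquad Qb=(\lambda_1-\xi)(\xi-\lambda_n)\,a+(\lambda_1+\lambda_n-\xi)\,b .$$
Let $q=a$, and let $\mathcal Y$ be spanned by $a$ and the orthogonal complement of the plane.

On the plane, $(Q+\beta I)^{-1}$ is an affine function of $Q$ whose coefficients do not depend on $\xi$. By induction in (2), $w^j=\pi_j(\xi)a$ and $\nu^j=\chi_j(\xi)b$. Here $\pi_j$ and $\chi_j$ are polynomials of degrees at most $j$ and $j-1$, determined by the step-sizes, $\lambda_1$ and $\lambda_n$. Therefore
$$a^T\rho^k=P(\xi):=1+\xi\pi_k(\xi),\qquad\deg P\le k+1,\quad P(0)=1 .$$

Let $\xi_0,\dots,\xi_{k+1}$ be the extreme points of the Chebyshev polynomial of degree $k+1$ on $[\lambda_n,\lambda_1]$. Let $l_j$ be the Lagrange basis for these nodes. The values $l_j(0)$ alternate in sign, so
$$Z:=\sum_j|l_j(0)|=\tfrac12\big(\omega^{-(k+1)}+\omega^{k+1}\big)<\omega^{-(k+1)} .$$
With weights $\alpha_j=|l_j(0)|/Z$, interpolation at 0 gives $\sum_j\alpha_j|P(\xi_j)|>\omega^{k+1}$. Choosing the node with the largest $|P(\xi_j)|$ proves (i).

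For (ii), use $k+2$ orthogonal planes, one for each node, and let $q=\sum_j\sqrt{\alpha_j}\,a_j$. The iteration decouples, and $\|\rho^k\|^2\ge\sum_j\alpha_jP(\xi_j)^2>\omega^{2(k+1)}$. ■

By continuity, (i) also holds for a thin slab, which is strictly feasible in the sense of [4]. Thus a schedule fixed in advance needs on the order of $\sqrt\kappa\log(1/\epsilon)$ iterations to guarantee the accuracy of its last iterate. Part (i) does not cover schedules combined with a stopping test, which is itself a form of feedback. Part (ii) shows that no rule has a bound polylogarithmic in $\kappa$ uniformly in $r$.

## V. MODEL PREDICTIVE CONTROL

Consider the plant $x_{t+1}=\mathsf Ax_t+\mathsf Bu_t$ and the horizon-$N$ cost
$$\tfrac12\sum_{t=0}^{N-1}\big(x_t^TQ_xx_t+u_t^TQ_uu_t\big)+\tfrac12x_N^TQ_fx_N,$$
where $Q_x,Q_f\succeq0$ and $Q_u\succ0$. Impose any feasible closed convex constraints on the states and inputs. Eliminating the states gives (1) with $A=I$ and $y=(u_0,\dots,u_{N-1})$.

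Let $r$ be the number of eigenvalues of $\mathsf A$ of modulus greater than 1, counted with multiplicity. Let $\iota$ be the size of its largest Jordan block on the unit circle, with $\iota=0$ if there is none.

*Corollary 2:* For a fixed plant and fixed weights, the rule reduces $\|\rho\|$ by the factor $\epsilon$ in $O\big(N^{\iota+172r+46}\log(2/\epsilon)\big)$ iterations as $N\to\infty$. The constant does not depend on the constraints or on the initial state.

*Proof:* The map $\Gamma$ from inputs to states has blocks $\mathsf A^{t-1-j}\mathsf B$ for $j<t$, and zero blocks otherwise. Let $E$ be the spectral projector of $\mathsf A$ for the eigenvalues of modulus greater than 1. On its range, the negative powers of $\mathsf A$ exist and decay geometrically.

The matrix $\Gamma_1$ with blocks $\mathsf A^{t-1-j}E\mathsf B$, for all $t$ and $j$, has rank at most $r$. The difference $\Gamma-\Gamma_1$ is block Toeplitz. Summing the norms of its blocks, one for each diagonal, gives $\|\Gamma-\Gamma_1\|=O(N^\iota)$.

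Since $\lambda_{\min}(Q_u)I\preceq Q\preceq O(1)(I+\Gamma^T\Gamma)$, we obtain $\lambda_{r+1}/\lambda_n=O(N^{2\iota})$ and $\log\kappa=O(N)$. Apply Theorem 2. ■

No constant step-size has such a bound. Take $x_{t+1}=2x_t+u_t$ with $|u_t|\le1$ and unit weights. The first and last diagonal entries of $Q$ show that $\kappa\ge4^{N-1}/2$.

- If $x_0=0$, no bound is active. Near the solution, $\rho^+=\beta(Q+\beta I)^{-1}\rho$.
- If $x_0$ is large, every lower bound is strictly active. Near the solution, $\rho^+=Q(Q+\beta I)^{-1}\rho$.

For every constant $\beta$, one of these two problems has local convergence factor at least $\sqrt\kappa/(1+\sqrt\kappa)\ge1-2^{2-N}$. Adapting the step-size therefore changes the worst-case dependence on the horizon from exponential to polynomial.

## VI. CONCLUSION

The square-root dependence of ADMM on the condition number can be removed by step-size selection alone when the dimension is fixed. The same holds when the ill-conditioning comes from a fixed number of eigenvalues at one end of the spectrum. The guarantee is global and uniform over constraint sets.

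This is a complexity result, and the rule as stated is not a practical one. We did not optimize its constants, and it leaves the base step-size only after $L^{40}$ moves have failed to halve the residual. Theorem 4 shows that some dependence on $r$ is necessary. It remains open whether that dependence can be made polynomial.

## REFERENCES

[1] D. Gabay and B. Mercier, "A dual algorithm for the solution of nonlinear variational problems via finite element approximation," *Comput. Math. Appl.*, vol. 2, 1976.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

[3] E. Ghadimi, A. Teixeira, I. Shames, and M. Johansson, "Optimal parameter selection for the alternating direction method of multipliers (ADMM): Quadratic problems," *IEEE Trans. Automatic Control*, vol. 60, 2015.

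[4] A. U. Raghunathan and S. Di Cairano, "Alternating direction method of multipliers for strictly convex quadratic programs: Optimal parameter selection," in *American Control Conference*, 2014.

[5] R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan, "A general analysis of the convergence of ADMM," in *ICML*, 2015.

[6] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[7] B. He, H. Yang, and S. Wang, "Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities," *J. Optim. Theory Appl.*, vol. 106, 2000.

[8] Z. Xu, M. Figueiredo, and T. Goldstein, "Adaptive ADMM with spectral penalty parameter selection," in *AISTATS*, 2017.

[9] D. Lorenz and Q. Tran-Dinh, "Non-stationary Douglas–Rachford and alternating direction method of multipliers: Adaptive step-sizes and convergence," *Comput. Optim. Appl.*, vol. 74, 2019.

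[10] A. Zaupa and M. Johansson, "An adaptive multi-parameter ADMM algorithm for embedded MPC," arXiv:2609.12992, 2026.

[11] "Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation," arXiv:2612.18827, 2026.

[12] R. Y. Zhang and J. K. White, "GMRES-accelerated ADMM for quadratic objectives," *SIAM J. Optim.*, vol. 28, 2018.

[13] E. Wachspress, *The ADI Model Problem*. Springer, 2013.

[14] I. McInerney, E. C. Kerrigan, and G. A. Constantinides, "Horizon-independent preconditioner design for linear predictive control," arXiv:2010.08572, 2020.

[15] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, "Big-step-little-step: Efficient gradient methods for objectives with multiple scales," in *COLT*, 2022.

[16] D. Davis, D. Drusvyatskiy, and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth," preprint, 2024.

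[17] J. Altschuler and P. Parrilo, "Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule," *J. ACM*, vol. 72, 2025.

[18] K. Liu and Y. Ye, "Silver rate is (almost) optimal for gradient descent: The strongly convex case," arXiv:2609.26873, 2026.

[19] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

[20] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] P. Patrinos, L. Stella, and A. Bemporad, "Douglas–Rachford splitting: Complexity estimates and accelerated variants," in *IEEE Conf. Decision and Control*, 2014.

[22] B. He and X. Yuan, "On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method," *SIAM J. Numer. Anal.*, vol. 50, 2012.

[23] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM J. Control Optim.*, vol. 29, 1991.

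[24] A. Brøndsted and R. T. Rockafellar, "On the subdifferentiability of convex functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[25] P. Delsarte, J. M. Goethals, and J. J. Seidel, "Spherical codes and designs," *Geom. Dedicata*, vol. 6, 1977.
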